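# How to Partition Data for Skyline Computation: Tight Bounds in Four or More Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel skyline algorithms divide $n$ points among $s$ sites by some partition mechanism and then merge the local results. We ask how good such a mechanism can be. Fix the dimension $d\ge4$, let $h=\lfloor d/2\rfloor$, and let $k$ be the size of the skyline.

When no point is replicated, we give a balanced partition after which the merge costs $O(s+ks^{1-1/h})$ words. No balanced partition with a short description does asymptotically better, whatever randomized protocol performs the merge. When data may be replicated but there is no merge, we show that the optimal load per site is $\Theta(n/s^{1/h})$ words, even if sites exchange arbitrary encodings of their data. In particular, the load-balanced one-step algorithms known in two and three dimensions have no analogue in four.

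These bounds assume that $s$ is at most a small power of $n$. The first lower bound is tight for $n^\epsilon\le k\le n^{1-\epsilon}$, and the second allows $n^{1-\epsilon}$ bits of information about the input to be shared in advance.

## 1. Introduction

The skyline of a point set consists of the points that no other point matches or exceeds in every coordinate. It was studied in computational geometry as the set of maxima [10], and it has become a standard database operator for choices that involve several criteria [4].

Large skylines are usually computed by divide and conquer. A mechanism assigns each point to a machine, and the machines then combine what they find. The proposed mechanisms include grids [12], angular sectors [13], hyperplane projections [8] and slices along one attribute [5]. They have mostly been compared by experiment; see [5] for a recent study.

Zhang and Zhang [15] showed how much the partition can matter. For an arbitrary partition of a planar point set among $s$ sites, a skyline of $k$ points can be computed with $O(sk)$ words of communication, and $\Omega(sk)$ bits are necessary. If the sites hold consecutive vertical strips, $O(k+s)$ words suffice. In the plane, then, a good partition removes the factor $s$. This paper determines how much of that factor the best partition can remove in four or more dimensions, and how much replication is needed to remove the merge altogether.

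**The Model and Previous Work.** There are $s$ sites and a coordinator. The input starts out spread arbitrarily over the sites. The parties first agree on a *plan*, which is a short string known to all of them, such as a list of split values. We consider two ways to continue.

- In a *partition scheme*, the plan specifies a map $\pi:\mathbb R^d\to[s]\cup\{\bot\}$. Each point $x$ is moved to site $\pi(x)$, or is discarded if $\pi(x)=\bot$. No other copy is kept. The *load* is the largest number of points at a site. The parties then run a *merge* protocol in the coordinator model of [15]: in each round the coordinator sends messages to some sites, and those sites reply. At the end the coordinator outputs the skyline. The *merge cost* is the total communication of this protocol.
- In a *merge-free scheme*, every site sends one message to every site, all at once. Whatever a site keeps counts as a message to itself. The *load* is the largest amount of data that a site receives. Each site then outputs a set of points, and the union of these sets must be the skyline.

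The mechanisms listed above are partition schemes. Merge-free schemes include the one-step algorithms of Afrati, Koutris, Suciu and Ullman [1]. They obtained load $O(n/s)$ in one step for $d\le3$, and in two steps for every fixed $d$. Their one-step algorithm for general $d$ has load $O(n/s^{1/(d-1)})$. This leaves open whether one step and load $O(n/s)$ are compatible when $d\ge4$. We know of no earlier lower bound for skylines that applies to all mechanisms in either setting, other than the input and output sizes.

In our lower bounds the plan may be *any* function of the whole input and of public random coins. Only its length is limited, which is necessary because a long plan could contain the answer. As usual, local computation is free, merge messages are self-delimiting, and a site learns nothing from not being contacted.

**The Skyline Problem.** For $x,y\in\mathbb R^d$, write $x\le y$ if $x_j\le y_j$ for every $j$. We say that $y$ *dominates* $x$ if $x\le y$ and $x\ne y$. Two vectors are *comparable* if one is at most the other. The skyline $sk(S)$ is the set of points of $S$ that no point of $S$ dominates. Coordinates are integers of $O(\log n)$ bits, and a *word* has $\Theta(\log n)$ bits.

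**Our Contribution.** Let $d$ be fixed and let $h=\lfloor d/2\rfloor$. Our algorithms assume $n\ge64ds^2$. Their plans have $O(s^{2d})$ words and are computed in two rounds.

1. We give a partition scheme with load $2n/s$. Its merge cost is $O(s+ks^{1-1/h})$ words for $d\ge4$, and $O(s+k\log s)$ words for $d=3$. This merge takes $k+1$ rounds. A randomized variant takes $O(\log n)$ rounds and loses only polylogarithmic factors in expectation (Section 2.1).

2. For $d\ge4$ and large $s$, every partition scheme with load $O(n/s)$ and plans of at most $k/s^3$ bits has merge cost $\Omega(ks^{1-1/h}\log(n/k))$ bits, provided that $s^4\le k\le n/s^{3d}$. This holds for randomized protocols with any number of rounds. The optimal merge cost of such schemes is therefore $\Theta(ks^{1-1/h})$ words when $n^\epsilon\le k\le n^{1-\epsilon}$ and $s\le n^{\epsilon/(3d)}$ (Section 2.2).

3. For $d\ge4$ and $h+1\le s\le n^{\epsilon/4}$, every merge-free scheme with plans of at most $n^{1-\epsilon}$ bits has load $\Omega(n/s^{1/h})$ words. We give a deterministic scheme with load $O(n/s^{1/h})$. This answers the question left by [1] in the negative, and it improves their general load bound in every dimension $d\ge4$ (Section 3).

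For example, in four and five dimensions the optimal merge cost is $\Theta(k\sqrt s)$ and the optimal merge-free load is $\Theta(n/\sqrt s)$.

The algorithms combine the grid pruning of [1, 12] with Matoušek's shallow cuttings [11] and the reweighting method of [11, 14]. The few-round merge uses the sampling idea of Das Sarma, Lall, Nanongkai and Xu [6]. The hard input encodes an $h$-way semijoin. One-round lower bounds for such joins are due to Koutris and Suciu [9] and to Beame, Koutris and Suciu [2]. Our proofs must also handle an interactive merge and a plan that depends on the data. They do so by showing that each fixed plan succeeds with exponentially small probability.

**Preliminaries.** We write $[m]=\{1,\dots,m\}$, and $\log$ is to base 2. Throughout, $d\ge3$ and $s\ge2$, and hidden constants may depend on $d$. Put $\kappa=s^{1-1/h}$ if $d\ge4$ and $\kappa=\log s$ if $d=3$, so that $\sum_{t\le s}t^{-1/h}=O(\kappa)$. We use two geometric results.

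**Fact 1 (shallow cuttings [11]).** *Given $N$ lower halfspaces in general position in $\mathbb R^d$ and $1\le\rho\le N$, the points that lie in at most $N/\rho$ of them can be covered by $O(\rho^h)$ possibly unbounded simplices, such that the interior of each simplex meets at most $N/\rho$ of the bounding hyperplanes.*

**Fact 2 ([3]).** *The union of $N$ congruent axis-parallel cubes in general position in $\mathbb R^d$ has $O(N^h)$ vertices.*

## 2. Partition without Replication

We first construct a partition in which every point is relevant to few sites, and give two ways to merge. We then show that the first of them is optimal.

### 2.1 Algorithms

#### 2.1.1 The Partition Mechanism

**The grid.** For each $j\in[d]$, order the points by their $j$-th coordinate and break ties lexicographically. Then $y$ dominates $x$ exactly when $y$ comes after $x$ in all $d$ orders.

Let $M$ be the least power of two with $M\ge16ds^2$. In the first planning round, the coordinator splits each order into $M$ *slabs* of at most $2n/M$ points. This is the standard approximate quantile computation, which costs $O(sM)$ words (see [15, Lemma 1]). Each point now lies in a *cell* $u\in[M]^d$. In the second round, the sites report how many points they have in each cell. Including the final broadcast of the plan, planning costs $O(sM^d)=O(s^{2d+1})$ words.

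A cell is *live* if it is nonempty and no nonempty cell is strictly larger in every coordinate. The points in live cells are also called live. All other points are dominated and are discarded. This does not change the skyline, because every dominated point is dominated by a skyline point.

Two comparable live cells must agree in some coordinate, so they share a slab. This gives the following.

**Observation 1.** *The live cells comparable with a given live cell contain at most $2dn/M\le n/(8s^2)$ points in total.*

**Two covering lemmas.** A cell $q$ has a *one-sided conflict* with a set $X$ of cells if $q\ge u$ for some $u\in X$. It has a *two-sided conflict* with $X$ if it is comparable with some $u\in X$. The first lemma is Fact 1 under the usual translation from dominance to halfspaces.

**Lemma 1.** *Let $H$ be a multiset of $N$ cells and let $\rho\ge1$. Call a cell $u$ light if at most $N/\rho$ members $q\in H$ satisfy $q\ge u$. The light cells can be divided into $O(\rho^h)$ sets, each in one-sided conflict with at most $2N/\rho$ members of $H$.*

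*Proof.* By repeating all members of $H$ equally often, we may assume $N\ge\rho$. Map $u$ to the point $z(u)$ with coordinates $(d+1)^{u_j}$. Map $q\in H$ to the halfspace
$$\sum_j z_j(d+1)^{-q_j}\le d+\tfrac12 .$$
At $z(u)$ the left side is at most $d$ if $q\ge u$, and at least $d+1$ otherwise. Small perturbations of the points and halfspaces therefore preserve all containments.

Put the halfspaces in general position and apply Fact 1. Assign each light $u$ to a simplex whose interior contains a small perturbation of $z(u)$. Consider a simplex that is assigned some cell. A halfspace that meets its interior either has its boundary cross the interior or contains the whole interior. There are at most $N/\rho$ halfspaces of the first kind by Fact 1, and at most $N/\rho$ of the second kind by lightness. ∎

The second lemma is needed only for the few-round merge. A *box* is a product of $d$ intervals of $[M]$.

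**Lemma 2.** *Given $N\ge1$ cells, call a cell free if it is comparable with none of them. The free cells can be covered by $O(N^h\log^dM)$ boxes that contain only free cells.*

*Proof.* The complement of the free cells in $\mathbb Z^d$ is the union of $2N$ orthants and of $2d$ halfspaces that cover the outside of the grid. Call these sets *obstacles*. Every free cell lies in a maximal free dyadic box, where a dyadic box is a product of dyadic intervals. Dyadic boxes have $(1+\log M)^d$ shapes, so it suffices to show that $O(N^h)$ maximal free ones have any given shape.

Tile $\mathbb Z^d$ by the aligned boxes of that shape, and index the tiles by $c\in\mathbb Z^d$. The tiles that meet a given obstacle again form an orthant or halfspace of the index lattice. Call these tiles *blocked*. A maximal free dyadic box is an unblocked tile $c$ such that, for every $j$, the tile $c+\sigma_je_j$ is blocked for some sign $\sigma_j$. That tile is the dyadic sibling of $c$ in direction $j$, or it lies outside the grid.

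Regard each blocked orthant or halfspace as a subset of $\mathbb R^d$, and push its facets outward by $3/4$. In a bounded region around the grid, the resulting sets coincide with $2N+2d$ large congruent cubes. Translate each cube generically by less than $\delta=1/(8d)$ in every coordinate. Let $\Phi$ be the closure of the complement of their union.

Take $c$ and $\sigma$ as above. Use the coordinates $y_j=\sigma_j(x_j-c_j)$, and let $D=\{x:0\le y_j\le1/2\text{ for all }j\}$. Since $c$ is unblocked, $D\cap\Phi$ contains the point with all $y_j=1/4-\delta$. Since $c+\sigma_je_j$ is blocked, every point of $D\cap\Phi$ has $y_j\le1/4+\delta$. A maximizer of $\sum_jy_j$ over $D\cap\Phi$ therefore satisfies
$$0<\tfrac14-(2d-1)\delta\le y_j<\tfrac12\qquad\text{for all }j.$$
It is interior to $D$, so it is a local maximum on $\Phi$. All faces of $\Phi$ are axis-parallel, so it is a vertex. Different tiles $c$ give different vertices, and Fact 2 completes the proof. ∎

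**The partition.** We now form the groups of cells that the sites will receive.

**Lemma 3.** *The live cells can be divided into at most $s$ groups of at most $2n/s$ points each, so that every live cell has a one-sided conflict with $O(\kappa)$ groups. There is also such a division in which every live cell has a two-sided conflict with $O(\kappa\log^{2d}s)$ groups.*

*Proof.* We first prove the following claim for some $\Lambda\ge1$, where $\Lambda=O(1)$ in the one-sided case and $\Lambda=O(\log^ds)$ in the two-sided case.

> Give the live cells positive integer weights with total $W$. Let $P$ be a set of live cells that contains $m\ge n/s$ points, and let $1\le\rho\le s$. Then some $X\subseteq P$ contains at least $m/(\Lambda\rho^h)$ points and conflicts with live cells of total weight at most $\Lambda W/\rho$.

In the one-sided case, apply Lemma 1 with the weights as multiplicities. Sum, over all live points, the weight of the cells that are at least the cell of that point. By Observation 1 this sum is at most $Wn/(8s^2)$. Hence at most $\rho n/(8s^2)\le m/8$ live points lie in cells that are not light. One of the $O(\rho^h)$ sets of Lemma 1, intersected with $P$, is as required.

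In the two-sided case, draw $\lceil\rho\rceil$ live cells independently in proportion to weight. Put $\beta=2d\ln M+1$. If a box conflicts with weight more than $\beta W/\rho$, then the probability that it conflicts with no sample is at most $e^{-\beta}$. There are at most $M^{2d}$ boxes, so we can fix samples for which this happens to no such box. By Observation 1, all but $s\cdot n/(8s^2)\le m/8$ points of $P$ lie in cells that are free with respect to the samples. One of the boxes of Lemma 2, intersected with $P$, is as required. This proves the claim.

Now give every live cell weight 1. While the unassigned cells contain $m\ge\Lambda n/s$ points, apply the claim to them with $\rho=(ms/(\Lambda n))^{1/h}$. The resulting set contains at least $n/s$ points. A cell has at most $n/s$ points, so some subset contains between $n/s$ and $2n/s$ points. Make that subset a group, and double the weight of every live cell in conflict with it.

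When the loop ends, pack the remaining cells into at most $\Lambda+1$ further groups of between $n/s$ and $2n/s$ points, the last possibly smaller. There are at most $s$ groups in all.

In the $t$-th iteration from the end we have $m\ge tn/s$, and so $\rho\ge(t/\Lambda)^{1/h}$. That iteration multiplies the total weight by at most $1+\Lambda^2t^{-1/h}$. The final total weight is thus at most $M^d\exp(O(\Lambda^2\kappa))$. A cell that conflicts with $g$ groups of the loop ends with weight $2^g$, so $g=O(\log M+\Lambda^2\kappa)=O(\Lambda^2\kappa)$. The further groups add at most $\Lambda+1$. ∎

The coordinator computes the groups from the cell counts. The plan consists of $n$, the slab boundaries and the groups, and site $i$ receives the points of the $i$-th group. We say that a point conflicts with a site if its cell conflicts with the group of that site. In particular, a point conflicts with its own site.

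#### 2.1.2 A Merge with Optimal Communication Cost

> **Algorithm 1** (uses the one-sided partition of Lemma 3)
>
> 1. Every site reports its lexicographically largest point, if it has one.
> 2. While some site has a current report:
>    - The coordinator outputs the lexicographically largest current report $y$, and sends $y$ to the sites in conflict with it.
>    - Each of these sites deletes its points $x\le y$. It replaces its report by its largest remaining point, or says that it has none.

Every point $x\le y$ is held by a site in conflict with $y$. So the deleted points are always exactly the live points that are at most some earlier output.

Suppose that the chosen $y$ were dominated by a live point $y'$. Then $y'$ is lexicographically larger, so it has already been deleted. By transitivity $y$ would have been deleted as well. Thus every output is a skyline point. A skyline point is deleted only when it is output, so all of them are found. Each of the $k$ iterations exchanges $O(1)$ words with each of $O(\kappa)$ sites.

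**Theorem 1.** *For fixed $d\ge3$ and $n\ge64ds^2$, there is a deterministic partition scheme with plans of $O(s^{2d})$ words and load at most $2n/s$, whose merge takes $k+1$ rounds and $O(s+k\kappa)$ words.*

#### 2.1.3 A Communication-Round Tradeoff

The planar tradeoff of [15] has a counterpart here, with about $\kappa$ in place of $s$.

**Theorem 2.** *For fixed $d\ge3$, $n\ge64ds^2$ and any $r\ge1$, there is a partition scheme with plans of $O(s^{2d})$ words and load at most $2n/s$, whose merge is always correct, takes at most $r$ rounds, and uses*
$$O\big(rs+rk\,n^{1/\lceil r/2\rceil}\,\kappa\log^{2d}s\big)$$
*words in expectation. The value of $k$ need not be known.*

> **Algorithm 2** (uses the two-sided partition of Lemma 3, with $t=\lceil r/2\rceil$)
>
> For $i=1,\dots,t$:
>
> 1. The coordinator sends each newly found skyline point $y$ to the sites in conflict with it, and they delete their points $x\le y$. Every site then sends each of its remaining points independently with probability $p_i=n^{i/t-1}$.
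> 2. If $i<t$, the coordinator forwards each sampled point $x$ to the sites in conflict with it. Each returns its lexicographically largest point $y\ge x$, if any. The coordinator records the largest reply for $x$ as a skyline point.
>
> The output is the skyline of the recorded points together with the last sample.

**Correctness.** For a live point $x$, let $\mathrm{top}(x)$ be the lexicographically largest live point that is at least $x$. This is a skyline point. It remains as long as $x$ does, and its site is in two-sided conflict with $x$. Step 2 therefore records $\mathrm{top}(x)$.

Since $p_t=1$, the last sample contains every remaining point. So the coordinator ends with a subset of the input that contains the whole skyline. The number of rounds is $2t-1\le r$.

**Communication cost.** The map $\mathrm{top}$ divides the live points into $k$ classes. Once a point is sampled in an iteration $i<t$, its whole class is deleted before the next sample. Consider a class that has $m$ points when the $i$-th sample is drawn. Its expected contribution to the next sample is at most
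$$p_{i+1}\,m(1-p_i)^m\le p_{i+1}/p_i=n^{1/t}.$$
The first sample has expected size at most $n^{1/t}$, so at most $tkn^{1/t}$ points are sampled in expectation. Each accounts for $O(\kappa\log^{2d}s)$ words, including the distribution of its top point. Contacting all sites costs $O(s)$ words per iteration. This proves Theorem 2.

### 2.2 Lower Bound

In this section $d\ge4$, so $h\ge2$.

**The Hard Input.** The construction has integer parameters $K,Q\ge2$ and a probability $p$. Arrange the first $2h$ coordinates in $h$ pairs. If $d$ is odd, set the last coordinate of every point to 0.

A *slot* is a tuple $((a_1,b_1),\dots,(a_h,b_h))\in([K]\times[Q])^h$. We identify it with the point
$$(t_1,-t_1,\dots,t_h,-t_h),\qquad t_j=2Qa_j+b_j .$$
It belongs to the $h$ *blocks* $(j,a_j)$. Each slot is included in the input independently with probability $p$. The included slots are called *items*.

Independently of the items, choose a uniform value $v_j(a)\in[Q]$ for each block $(j,a)\in[h]\times[K]$. With $t=2Qa+v_j(a)$, form the two intervals $[2Qa,\,t-1]$ and $[t+1,\,2Qa+Q+1]$. For each such interval $[\alpha,\beta]$, add a *guard* of type $j$. This is the point with $(\beta,-\alpha)$ in the $j$-th pair and $4KQ$ in both coordinates of every other pair. It dominates exactly the slots with $\alpha\le t_j\le\beta$.

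Call a slot *open* if $b_j=v_j(a_j)$ for every $j$, and let $A(v)$ be the set of the $K^h$ open slots. These are the slots that no guard dominates. Distinct slots are incomparable, and no slot dominates a guard. Guards of one type are incomparable because their intervals are nonempty and disjoint. Guards of different types are incomparable because of the coordinates $4KQ$. We have shown the following.

**Observation 2.** *The skyline consists of the $2hK$ guards and the items in $A(v)$.*

The idea of the lower bound is as follows. A site that knows $f$ of the values $v_j(a)$ can identify at most $f^h$ open slots. A typical site is responsible for $K^h/s$ open slots, so it should have to learn about $K/s^{1/h}$ values.

To make this precise for arbitrary messages, we use the density-restoring partition of Göös, Pitassi and Watson [7]. We include its short proof. The *density* of a subset of $[Q]^N$ is its size divided by $Q^N$.

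**Lemma 4.** *Let $V\subseteq[Q]^N$ and $g>0$. Then $V$ can be divided into a remainder of density at most $Q^{-g}$ and a number of parts, with the following property. Each part $V'$ has a set $F$ of at most $2g$ fixed indices, such that for every index set $J$ disjoint from $F$ and every $\beta\in[Q]^J$,*
$$\Pr_{v\in V'}[v_J=\beta]\le Q^{-|J|/2}.$$

*Proof.* Repeat the following while the unassigned set $W$ has density greater than $Q^{-g}$. Choose a maximal $F$ such that $\Pr_{v\in W}[v_F=\alpha]\ge Q^{-|F|/2}$ for some $\alpha$. The empty set qualifies, so $F$ exists. Remove the part $\{v\in W:v_F=\alpha\}$.

Maximality gives the stated inequality. The density of the part is at least $Q^{-g-|F|/2}$ and at most $Q^{-|F|}$, so $|F|\le2g$. ∎

The next lemma is the main step. It says that inside a large combinatorial rectangle, the open items of a site can almost never be predicted from $v$.

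**Lemma 5.** *Let $s$ be sufficiently large, $Q\ge s^6$ and $p=K^{1-h}$. Let $1/(8s)\le\theta\le1$ and $f=K\theta^{1/h}/20$. Fix a set $R$ of slots, and let $I$ be the set of items in $R$. Let $V$ be a set of vectors $v$ that all satisfy $|A(v)\cap R|\ge\theta K^h$, and let $\mathcal I$ be a family of subsets of $R$. Write $E$ for the event that $v\in V$ and $I\in\mathcal I$. Then for every function $Y$ on $V$,*
$$\Pr[E\text{ and }I\cap A(v)=Y(v)]\le Q^{-5f}+2e^{-\theta K/8}\Pr[E].$$

*Proof.* We may assume $\Pr[I\in\mathcal I]>Q^{-5f}$. Apply Lemma 4 to $V$ with $g=5f$, the indices being the $hK$ blocks. The remainder contributes at most $Q^{-5f}$. Fix a part $V'$, with fixed set $F$ of size at most $10f$. Let $\sigma$ be the probability that $I\cap A(v)=Y(v)$, given $v\in V'$ and $I\in\mathcal I$. It suffices to show that $\sigma\le2e^{-\theta K/8}$.

Put $\ell=\lfloor Q^{1/4}\rfloor$. Since $Q\ge s^6$ and $s$ is large,
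$$32e^2hs\,\ell\le\sqrt Q\qquad\text{and}\qquad\ell\ge16s\ln Q. \tag{1}$$
Draw $v^1,\dots,v^\ell$ independently and uniformly from $V'$. By Jensen's inequality, $\sigma^\ell$ is at most the probability, given $I\in\mathcal I$, that $I\cap A(v^t)=Y(v^t)$ for all $t$. Dropping the condition $I\in\mathcal I$ costs a factor of at most $Q^{5f}$.

For fixed $v^1,\dots,v^\ell$, these equalities prescribe, for every slot of $U=R\cap\bigcup_tA(v^t)$, whether it is an item. Since $p\le1/2$, we obtain
$$\sigma^\ell\le Q^{5f}\,\mathbb E\big[(1-p)^{|U|}\big]. \tag{2}$$

Reveal the vectors one at a time, and condition on $v^1,\dots,v^{t-1}$. Call a block outside $F$ *repeated* if $v^t$ agrees on it with some earlier vector. Let $m=\lceil\theta K/4\rceil$. By Lemma 4 and (1), the probability that at least $m$ blocks are repeated is at most
$$\binom{hK}{m}\Big(\frac{\ell}{\sqrt Q}\Big)^m\le\Big(\frac{32ehs\,\ell}{\sqrt Q}\Big)^m\le e^{-\theta K/4}.$$

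Suppose that fewer than $m$ blocks are repeated. If a slot of $A(v^t)$ was open under an earlier vector, then each of its blocks is fixed or repeated. At most $|F|^h\le\theta K^h/4$ slots of $A(v^t)$ have all their blocks fixed. At most $(\theta K/4)K^{h-1}$ have a repeated block. So $v^t$ adds at least $\theta K^h/2$ new slots to $U$, and these contribute a factor of at most $e^{-\theta K/2}$ to $(1-p)^{|U|}$.

The conditional expectation of the factor contributed by $v^t$ is therefore at most $2e^{-\theta K/4}$. By (2),
$$\sigma\le Q^{5f/\ell}\cdot2e^{-\theta K/4}.$$
Finally, $5f\le K/4$ and (1) give $Q^{5f/\ell}\le e^{K/(64s)}\le e^{\theta K/8}$. ∎

**Theorem 3.** *Fix $d\ge4$ and $\lambda\ge1$. Let $s$ be sufficiently large and $s^4\le k\le n/s^{3d}$. Consider a randomized partition scheme with plans of at most $k/s^3$ bits. Suppose that on every input with at most $n$ points and at most $k$ skyline points, with probability at least $0.51$, it has load at most $\lambda n/s$ and outputs the skyline with a merge of at most $C$ bits. Then*
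$$C=\Omega\big(k\,s^{1-1/h}\log(n/k)\big),$$
*regardless of the number of rounds. The constants depend only on $d$ and $\lambda$.*

*Proof.* Use the hard input with
$$K=\Big\lfloor\frac{k}{2h+2}\Big\rfloor,\qquad Q=\Big\lfloor\Big(\frac n{4K}\Big)^{1/h}\Big\rfloor,\qquad p=K^{1-h}.$$
Then $Q\ge s^6$ and $\log Q=\Omega(\log(n/k))$. The expected number of items is $KQ^h$, which lies between $n/2^{h+2}$ and $n/4$. The expected number of open items is $K$. By Observation 2 and the Chernoff bound, with probability $1-e^{-\Omega(K)}$ the input has at most $n$ points and at most $k$ skyline points.

Call a run *good* if it meets the three requirements of the theorem. Fix the coins so that the run is good with probability at least $1/2$ over the input. Put $\lambda'=2^{h+3}\lambda$ and
$$T=\frac K{160}\Big(\frac s{\lambda'}\Big)^{1-1/h}.$$
Assume for contradiction that $C\le(T/2)\log Q$.

Fix one plan and use it on *all* inputs. We will show that the run is then good with probability $e^{-\Omega(K/s^2)}$. There are fewer than $2^{k/s^3+1}$ plans, so for large $s$ a union bound gives the contradiction.

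For $i\in[s]\cup\{\bot\}$, let $R_i$ be the set of slots that the plan maps to $i$, and let $w_i$ be the fraction of all slots in $R_i$. Put $w_i(v)=|A(v)\cap R_i|/K^h$. This has mean $w_i$, and changing one of the $hK$ entries of $v$ changes it by at most $1/K$. McDiarmid's inequality gives
$$\Pr[w_i(v)<w_i/2]\le e^{-w_i^2K/(2h)}. \tag{3}$$
We distinguish three cases.

*Case 1: some site has $w_i>\lambda'/s$.* The expected number of items at that site exceeds $2\lambda n/s$. By the Chernoff bound, the load requirement holds with probability at most $e^{-n/(4s)}$.

*Case 2: $w_\bot>1/2$.* By (3), $w_\bot(v)\ge1/4$ except with probability $e^{-\Omega(K)}$. Fix such a $v$ and all items outside $R_\bot$. This determines the output. It is correct on the slots of $A(v)\cap R_\bot$ with probability at most $(1-p)^{K^h/4}\le e^{-K/4}$.

*Case 3: neither of these holds.* Call a site *large* if $w_i\ge1/(4s)$. The values $w_i$ of the large sites sum to at least $1/4$. For a large site, put $\theta_i=w_i/2$ and $f_i=K\theta_i^{1/h}/20$, and note that $f_i\ge K/(160s)$. Since $w_i\le\lambda'/s$, we have $w_i^{1/h}\ge w_i(s/\lambda')^{1-1/h}$. Hence
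$$\sum_{i\text{ large}}f_i\ge T>\frac C{\log Q}+2hK,$$
where the last step uses that $s$ is large. There are $2hK$ guards, each at no more than one site. So in every good run, some large site $i$ is *quiet*, meaning that it holds at most $f_i$ guards and exchanges at most $f_i\log Q$ bits with the coordinator.

By (3), all large sites have $w_i(v)\ge\theta_i$, except with probability $se^{-K/(32hs^2)}$. It remains to fix a large site $i$ and bound the probability that it is quiet, that $w_i(v)\ge\theta_i$, and that the output is correct.

Fix the items outside $R_i$, and let $I$ be the set of items in $R_i$. Classify the pairs $(v,I)$ for which site $i$ is quiet and $w_i(v)\ge\theta_i$ by two things: the set of guards at site $i$, and the transcript on its channel. There are $2hKQ$ possible guards, so the number of guard sets is at most $(2ehKQ/f_i)^{f_i}\le Q^{2f_i}$. The number of transcripts is at most $2Q^{f_i}$. Thus there are at most $Q^{4f_i}$ classes.

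Once its guard set is fixed, the replies of site $i$ depend only on $I$ and on the messages it has received. The behavior of all other parties depends only on $v$ and on those replies. Each class is therefore a rectangle $V\times\mathcal I$, on which the output is a function of $v$ alone. Let $Y(v)$ be the part of the output that lies in $R_i$. By Observation 2, correctness requires $I\cap A(v)=Y(v)$.

The classes are disjoint, so summing Lemma 5 over them bounds the probability by
$$Q^{4f_i}Q^{-5f_i}+2e^{-\theta_iK/8}=e^{-\Omega(K/s)}.$$
Summing over the large sites and using $K=\Omega(s^4)$ gives $e^{-\Omega(K/s^2)}$ in this case too. ∎

Suppose that $n^\epsilon\le k\le n^{1-\epsilon}$ and $s\le n^{\epsilon/(3d)}$ for a constant $\epsilon>0$, with $s$ large. Then Theorem 3 applies, the plans of Theorem 1 have fewer than $k/s^3$ bits, and $\log(n/k)=\Theta(\log n)$. The two theorems then match up to a constant factor.

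## 3. Replication without a Merge

We now let the sites share data freely in one step, and require them to report the skyline with no further communication.

### 3.1 Lower Bound

We use the hard input of Section 2.2 with far fewer items, so that the guards make up a constant fraction of the data.

**Theorem 4.** *Fix $d\ge4$ and $0<\epsilon<1$. Let $n$ be sufficiently large and $h+1\le s\le n^{\epsilon/4}$. Consider a randomized merge-free scheme with plans of at most $n^{1-\epsilon}$ bits. Suppose that on every input with at most $n$ points, with probability at least $0.51$, it is correct and has load at most $L$ bits. Then*
$$L=\Omega\big(n\log n/s^{1/h}\big),$$
*with a constant that depends only on $d$ and $\epsilon$. This holds even if every site starts with $O(n/s)$ points.*

*Proof.* Take
$$K=\Big\lfloor\frac n{2h+2}\Big\rfloor,\qquad Q=\lfloor n^{\epsilon/(2h)}\rfloor,\qquad p=K^{1-h}Q^{-h}.$$
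In expectation there are $K$ items, one item per block, and $\mu=K/Q^h=\Omega(n^{1-\epsilon/2})$ open items. Call the input *typical* if it has at most $2K$ items, at most $\log n$ items in each block, and at least $\mu/2$ open items. By Chernoff bounds, the input is typical with probability $1-o(1)$. A typical input has at most $n$ points.

Form $h+1$ disjoint teams of $\lfloor s/(h+1)\rfloor$ sites. Spread the items evenly over team 0, and the guards of type $j$ evenly over team $j$. Fix the coins so that, with probability at least $1/2$, the input is typical, the output is correct and the load is at most $L$. Put
$$f=\frac K{4(100s)^{1/h}},\qquad z=\lceil n^{1-\epsilon}\rceil,$$
and assume for contradiction that $L\le(f/4)\log Q$.

Fix one plan and use it on all inputs. For $j\in[h]$, the messages from team $j$ to site $i$ are then a function of $v_j\in[Q]^K$. At most $2^{2L+s}\le Q^f$ tuples of messages have total length at most $L$. For each such tuple, apply Lemma 4 with $g=2f$ to the set of vectors $v_j$ that produce it. Let $F_{ij}\subseteq[K]$ be the fixed set of the part that contains $v_j$, or the empty set if there is no such part. Thus $F_{ij}$ depends only on $v_j$, and $|F_{ij}|\le4f$.

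Consider three bad events.

1. *For some $i$ and $j$, the vector $v_j$ lies in a remainder.* This has probability at most $sh\,Q^fQ^{-2f}=sh\,Q^{-f}$.

2. *At least $\mu/4$ open items have $(a_1,\dots,a_h)$ in the set $Z=\bigcup_i(F_{i1}\times\dots\times F_{ih})$.* We have $|Z|\le s(4f)^h=K^h/100$, and $Z$ depends only on $v$. Given $v$, the number of such items is binomial with mean at most $\mu/100$. So the event has probability at most $(4e/100)^{\mu/4}\le2^{-\mu/4}$.

3. *For some $i$ and $j$, all slots output by site $i$ are open, and they meet at least $z$ blocks $(j,a)$ with $a\notin F_{ij}$.* Condition on the items, on $v_{j'}$ for all $j'\ne j$, and on the part that contains $v_j$. This determines the output of site $i$. The event then requires $v_j$ to take prescribed values at $z$ indices outside $F_{ij}$. By Lemma 4 this has probability at most $Q^{-z/2}\le4^{-z}$. Over all $i$ and $j$, the event occurs with $v_j$ in a part with probability at most $sh\,4^{-z}$.

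Both $f$ and $\mu$ are $\omega(z)$, so these probabilities sum to $O(s4^{-z})$. There are fewer than $2^{z+1}$ plans. With probability $1-o(1)$, therefore, none of the events just bounded occurs for any plan.

Hence there is a typical input on which the scheme is correct, has load at most $L$, and avoids these events. The load bound and the failure of the first event put each $v_j$ in a part, for every $i$.

On this input, every open item is output by some site $i$. If its block tuple is not in $Z$, then it lies in a block $(j,a)$ with $a\notin F_{ij}$. Each pair $(i,j)$ accounts for fewer than $z$ such blocks, and each block has at most $\log n$ items. The number of open items is therefore less than
$$\mu/4+shz\log n=\mu/4+O(n^{1-3\epsilon/4}\log n)<\mu/2 .$$
This contradicts typicality. ∎

### 3.2 A Matching Algorithm

Compute the grid and the live cells as in Section 2.1.1. If $s$ is below a suitable constant, or if there are at most $n/s$ live points, send all live points to one site. Otherwise proceed as follows.

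> **Algorithm 3**
>
> 1. The coordinator applies Lemma 1 to the multiset of the cells of the live points. It takes $\rho=\Theta(s^{1/h})$ with $1\le\rho\le s$, small enough that there are at most $s$ sets $X_1,X_2,\dots$. The plan lists the slab boundaries, the live cells and these sets.
> 2. Each live point is sent to every site $i$ for which its cell has a one-sided conflict with $X_i$.
> 3. Site $i$ outputs the points in cells of $X_i$ that none of its received points dominates.

Let $N>n/s$ be the number of live points. By Observation 1, at most $n/(8s^2)\le N/\rho$ of them lie in cells that are at least a given live cell. So every live cell is light and belongs to exactly one $X_i$.

Site $i$ receives each live point in the cells of $X_i$, together with all live points that dominate it. It therefore decides correctly whether that point is in the skyline. By Lemma 1 it receives at most $2N/\rho$ points.

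**Theorem 5.** *For fixed $d\ge3$ and $n\ge64ds^2$, there is a deterministic merge-free scheme with plans of $O(s^{2d})$ words and load $O(n/s^{1/h})$ words. It outputs each skyline point exactly once.*

## 4. Conclusion

In every fixed dimension $d\ge4$, and in the parameter ranges stated above, the factor $s^{1-1/\lfloor d/2\rfloor}$ governs both ways of distributing a skyline computation. Without replication, it is the optimal number of words that the merge spends per skyline point. Without a merge, it is the optimal factor by which the load exceeds $n/s$.

Several questions remain. Our lower bounds do not cover schemes that use both replication and an interactive merge. We have not shown that the dependence on the number of rounds in Theorem 2 is optimal, or that the factor $\log s$ is needed in three dimensions. Finally, the results are asymptotic and have not been tested experimentally, and a practical version would need plans much smaller than $s^{2d}$ words.

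## References

[1] F. N. Afrati, P. Koutris, D. Suciu, and J. D. Ullman. Parallel skyline queries. *Theory of Computing Systems*, 57(4), 2015. Preliminary version in *ICDT*, 2012.

[2] P. Beame, P. Koutris, and D. Suciu. Communication steps for parallel query processing. *Journal of the ACM*, 64(6), 2017.

[3] J.-D. Boissonnat, M. Sharir, B. Tagansky, and M. Yvinec. Voronoi diagrams in higher dimensions under certain polyhedral distance functions. *Discrete & Computational Geometry*, 19(4), 1998.

[4] S. Börzsönyi, D. Kossmann, and K. Stocker. The skyline operator. In *ICDE*, 2001.

[5] P. Ciaccia and D. Martinenghi. Optimization strategies for parallel computation of skylines. *Distributed and Parallel Databases*, 43(1), 2025. arXiv:2411.14968.

[6] A. Das Sarma, A. Lall, D. Nanongkai, and J. Xu. Randomized multi-pass streaming skyline algorithms. *PVLDB*, 2(1), 2009.

[7] M. Göös, T. Pitassi, and T. Watson. Query-to-communication lifting for BPP. In *FOCS*, 2017.

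[8] H. Köhler, J. Yang, and X. Zhou. Efficient parallel skyline processing using hyperplane projections. In *SIGMOD*, 2011.

[9] P. Koutris and D. Suciu. Parallel evaluation of conjunctive queries. In *PODS*, 2011.

[10] H. T. Kung, F. Luccio, and F. P. Preparata. On finding the maxima of a set of vectors. *Journal of the ACM*, 22(4), 1975.

[11] J. Matoušek. Reporting points in halfspaces. *Computational Geometry: Theory and Applications*, 2(3), 1992.

[12] J. B. Rocha-Junior, A. Vlachou, C. Doulkeridis, and K. Nørvåg. AGiDS: A grid-based strategy for distributed skyline query processing. In *Globe*, 2009.

[13] A. Vlachou, C. Doulkeridis, and Y. Kotidis. Angle-based space partitioning for efficient parallel skyline computation. In *SIGMOD*, 2008.

[14] E. Welzl. Partition trees for triangle counting and other range searching problems. In *SoCG*, 1988.

[15] H. Zhang and Q. Zhang. Computing skylines on distributed data. arXiv:1611.00423, 2016.
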